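# Continuous Assortment Optimization with Arbitrarily Heterogeneous Logit Customers

Claude

*Autonomous unpublished manuscript*

*Abstract.* A seller repeatedly offers a subset of the product continuum $[0,1]^d$, with or without a limit on its volume. Each customer makes a logit choice according to her own unobserved $\beta$-Hölder preference function. Existing regret bounds for continuous assortments require all customers to share one preference function. We remove this requirement and determine the minimax regret exponent: the optimal regret after $T$ periods is $T^{\gamma+o(1)}$, with $\gamma=(2\beta+d)/(3\beta+d)$ if $\beta\le d$ and $\gamma=(\beta+2d)/(2\beta+2d)$ if $\beta\ge d$. The upper bounds hold for every sequence of customers. The lower bound holds for i.i.d. customers, for every capacity and every smooth revenue function that make the problem nontrivial. For Lipschitz preferences on the unit interval, the known rates $\log T$ (uncapacitated) and $T^{2/3}$ (capacitated) both become $T^{3/4+o(1)}$. We also show that, under an arbitrary mixture of logits, the revenues of all assortments can be estimated simultaneously at essentially the rate for estimating a single density.

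## 1 Introduction

### 1.1 Background and motivation

Peeters, den Boer and Mandjes (2021) introduced the problem of learning which subset of a continuous spectrum of products to offer. Their customers follow a continuous logit model with one unknown preference function. They showed that the optimal regret is of order $\log T$ without a capacity constraint, and of order $T^{2/3}$, up to a logarithmic factor, with one.

A single preference function forces proportional substitution: the demand for a withdrawn product spreads over the whole assortment in proportion to existing market shares. This is particularly restrictive on a continuum, where one expects a customer who wanted a 30-year mortgage to move to 28 years rather than to 5. The standard remedy is to let preferences differ between customers. Such mixtures of logits can approximate general random utility models (McFadden and Train, 2000).

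Heterogeneity changes the learning problem considerably. The unknown object becomes a distribution on a function space, each draw from which is seen through a single choice. The fixed-point equation that describes the optimal logit assortment is lost. For Lipschitz preferences on $[0,1]$, discretizing the products and treating each union of bins as an arm gives a regret bound of order only $T/\log T$. We ask whether polynomial rates survive when nothing is assumed about how customers differ, and if so, which ones.

### 1.2 Contributions

∘ We prove that the minimax regret is $T^{\gamma+o(1)}$, where, with $s:=\beta/d$,
$$\gamma:=\min\Big\{\frac{2s+1}{3s+1},\ \frac{s+2}{2s+2}\Big\}. \tag{1}$$
The upper bound needs no parametric family, no bound on the number of customer segments, and no stationarity. For Lipschitz preferences the rates compare as follows.

| Setting | Identical customers (Peeters et al., 2021) | Arbitrary customers |
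|---|---|---|
| $d=1$, uncapacitated | $\Theta(\log T)$ | $T^{3/4+o(1)}$ |
| $d=1$, capacitated | $\tilde\Theta(T^{2/3})$ | $T^{3/4+o(1)}$ |
| $d\ge2$, capacitated | $\tilde O(T^{(d+1)/(d+2)})$ | $T^{(d+2)/(d+3)+o(1)}$ |

∘ We identify two regimes. If $\beta\ge d$, a policy that observes only revenues attains the optimal exponent. If $\beta<d$, our policy uses the location of each purchase to measure revenue differences between assortments that it has not offered.

∘ We give a non-adaptive experiment with $n$ customers that estimates the revenue of every assortment, under any mixture, with uniform error $n^{-\beta/(2\beta+d)+o(1)}$. This is the classical exponent for estimating one $\beta$-smooth density.

∘ We prove the lower bound for every nontrivial combination of a capacity and a smooth revenue function. The distinction between the capacitated and uncapacitated exponents therefore disappears under heterogeneity.

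### 1.3 Organization of the paper

Section 2 reviews related work and Section 3 defines the model. Section 4 treats learning from revenues. Section 5 treats learning from purchased products and contains the lower bound. Section 6 concludes. All proofs are in the Appendix.

## 2 Literature

The closest work is Peeters et al. (2021), whose model is the case of identical customers. Continuous logit probabilities appear earlier in spatial choice (Ben-Akiva et al., 1985), and Dagsvik (1994) derives them from max-stable utilities.

With $N$ discrete products and a single logit model, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT})$. Kallus and Udell (2020) allow several customer types, but the types are observed. Under mixed logit demand, even the full-information problem is NP-hard (Rusmevichientong et al., 2014). Chen, Han and Wang (2021) allow each customer her own unobserved weights. For assortments of size $K$ they prove that the minimax regret is $\Theta_K(\min\{T,\sqrt{N^KT}\})$, so that assortments behave as unrelated arms. We show that smoothness across products removes this exponential obstacle.

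Several of our tools come from other areas. The policy of Section 4 is the exponential-weights method for linear bandits (Bubeck et al., 2012), in the regularized, bias-corrected form developed for kernel bandits by Iwazaki (2026) and Zhang et al. (2026). Our contribution there is Proposition 1, which makes the method applicable. It is in the spirit of approximation results for analytic functions of infinitely many variables (Cohen et al., 2011). The tree of experts in Section 5 follows the algorithmic chaining of Cesa-Bianchi et al. (2017). The estimator that drives it, Proposition 2, is specific to logit choice. The lower bound applies Assouad's method (Tsybakov, 2009) to new instances.

## 3 Model

Products are points of $[0,1]^d$. For a capacity $c\in(0,1]$, let $\mathcal S$ be the collection of Borel sets of volume at most $c$. Selling $x$ earns $w(x)$, where $w:[0,1]^d\to[0,1]$ is measurable. A no-purchase is written $\emptyset$, and $w(\emptyset):=0$.

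A customer with preference function $v\ge0$ who is offered $S$ makes a choice $X^{S,v}$ with
$$\mathbb P(X^{S,v}\in A)=\frac{\int_Av}{1+\int_Sv}\quad(A\subseteq S),\qquad \mathbb P(X^{S,v}=\emptyset)=\frac1{1+\int_Sv}.$$
For $\beta>0$ and $k=\lceil\beta\rceil-1$, the Hölder norm is
$$\|v\|_\beta:=\max_{|\alpha|\le k}\|\partial^\alpha v\|_\infty+\max_{|\alpha|=k}\sup_{x\ne y}\frac{|\partial^\alpha v(x)-\partial^\alpha v(y)|}{|x-y|^{\beta-k}}.$$

**Assumption 1.** Each customer's preference function belongs to $\mathcal V:=\{v\ge0:\|v\|_\beta\le L\}$, where $L\ge1$.

We identify a set with its indicator function, so that $\mathcal S$ lies in the convex set of *fractional assortments*
$$\mathcal Z:=\Big\{z:[0,1]^d\to[0,1]\text{ measurable}:\ \int z\le c\Big\}.$$
These are used in the analysis only. With $\langle\cdot,\cdot\rangle$ the $L_2$ inner product, the no-purchase probability and expected revenue are
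$$q(z,v):=\frac1{1+\langle v,z\rangle},\qquad r(z,v):=\langle v,wz\rangle\, q(z,v).$$

In period $t=1,\dots,T$ the seller offers $S_t\in\mathcal S$ to a customer with preference function $v_t$, and observes only her choice $X_t$. A policy $\pi$ selects $S_t$ from past observations, may randomize, and knows $T,w,c,\beta,L$. Its worst-case regret is
$$\Delta_\pi(T):=\sup_{v_1,\dots,v_T\in\mathcal V}\ \sup_{S\in\mathcal S}\ \sum_{t=1}^T\mathbb E\big[r(S,v_t)-r(S_t,v_t)\big].$$
In the *mixed logit* model the $v_t$ are i.i.d. from an unknown distribution $G$ on $\mathcal V$. We then write $R_G(S):=\int r(S,v)\,G(\mathrm dv)$ and
$$\Delta_\pi(T,G):=\sum_{t=1}^T\mathbb E\Big[\sup_{S\in\mathcal S}R_G(S)-R_G(S_t)\Big].$$
Conditioning on $v_1,\dots,v_T$ shows that $\Delta_\pi(T,G)\le\Delta_\pi(T)$.

In the upper bounds, $\sigma$ is an arbitrary fixed number in $(0,s)$. The letter $C$ denotes constants that depend only on $d,\beta,L,c,\sigma$ and may change between occurrences.

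## 4 Learning from revenues

This section proves the second upper bound in (1). The proofs are in Appendix A.

### 4.1 Structure of the revenue function

A direct calculation, which does not use the capacity constraint, gives
$$r(z,v)-r(z',v)=q(z',v)\,\big\langle v\,(w-r(z,v)),\,z-z'\big\rangle. \tag{2}$$
Hence $|r(z,v)-r(z',v)|\le2L\|z-z'\|_*$ for the seminorm
$$\|u\|_*:=\frac1L\sup_{v\in\mathcal V}\max\{|\langle v,u\rangle|,|\langle v,wu\rangle|\}.$$
The diameter of $\mathcal Z$ in this seminorm is at most one. Call $\mathcal N\subset\mathcal S$ *$\epsilon$-separated* if its pairwise distances exceed $\epsilon$, and an *$\epsilon$-net* if it is maximal with this property. Every assortment is within distance $\epsilon$ of an $\epsilon$-net.

**Lemma 1.** *For $\epsilon\in(0,1]$, every $\epsilon$-separated set satisfies $\log|\mathcal N|\le C\epsilon^{-1/\sigma}$.*

Approximating the linear functional $\langle v,z\rangle$ to accuracy $\epsilon$ takes about $\epsilon^{-1/s}$ features. The next result shows that essentially the same number suffices for $q$ and $r$.

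**Proposition 1.** *Let $k\in\{q,r\}$. There are a Hilbert space $\mathcal H$ and maps $\phi:\mathcal Z\to\mathcal H$ and $\theta:\mathcal V\to\mathcal H$ with*
$$k(z,v)=\langle\phi(z),\theta(v)\rangle,\qquad\|\phi(z)\|\le C,\qquad\|\theta(v)\|\le1.$$
*Moreover, for each $\epsilon\in(0,1]$ there is an orthogonal projection $\Pi_\epsilon$ of rank at most $C\epsilon^{-1/\sigma}$ with $\sup_z\|\phi(z)-\Pi_\epsilon\phi(z)\|\le\epsilon$.*

Mixing over customers merely averages $\theta(v)$, which is why the number of segments will play no role. The proposition also yields small experimental designs.

**Lemma 2.** *Let $k,\phi$ be as in Proposition 1, let $\mathcal A\subseteq\mathcal Z$ be nonempty, and let $\epsilon\in(0,1]$. There are $z_1,\dots,z_m\in\mathcal A$, with $1\le m\le C\epsilon^{-1/\sigma}$, such that for every $z\in\mathcal A$:*

*(i) $\langle\phi(z),M^{-1}\phi(z)\rangle\le1$, where $M:=\epsilon^2I+\sum_i\phi(z_i)\otimes\phi(z_i)$;*

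*(ii) some $\alpha\in\mathbb R^m$ with $\|\alpha\|_2\le1$ satisfies $\sup_{v\in\mathcal V}|k(z,v)-\sum_i\alpha_ik(z_i,v)|\le\epsilon$.*

### 4.2 A policy for incomplete information

---

**Revenue-based Exponential Weights REW($\epsilon$)**

**1. Initialization.** Let $\epsilon\in(0,\frac12]$ and fix an $\epsilon$-net $\mathcal N$. Obtain $S^1,\dots,S^m$ from Lemma 2 with $k=r$ and $\mathcal A=\mathcal N$. Put
$$D:=\max\{m,\operatorname{rank}\Pi_\epsilon,\lceil\log|\mathcal N|\rceil\},\qquad\lambda:=\epsilon^2/D,\qquad\eta:=\epsilon/(2D).$$

**2. Assortment selection.** In period $t$, let $p_t(S)\propto\exp(\eta\sum_{t'<t}g_{t'}(S))$ on $\mathcal N$. Draw $S_t$ from $\tilde p_t:=(1-\epsilon)p_t+\frac\epsilon m\sum_i\delta_{S^i}$.

**3. Update.** With $\Sigma_t:=\sum_S\tilde p_t(S)\,\phi(S)\otimes\phi(S)$ and $M_t:=\Sigma_t+\lambda I$, put
$$g_t(S):=w(X_t)\langle\phi(S),M_t^{-1}\phi(S_t)\rangle+\sqrt{\lambda\langle\phi(S),M_t^{-1}\phi(S)\rangle}.$$
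Repeat steps 2 and 3 until period $T$.

---

### 4.3 Regret upper bound

**Theorem 1.** *Let $\pi$ be* REW($\epsilon$) *with $\epsilon=\frac12T^{-\sigma/(2\sigma+2)}$. Then*
$$\Delta_\pi(T)\le C\,T^{(\sigma+2)/(2\sigma+2)}.$$

Both the effective dimension and the logarithm of the number of arms are at most $D\approx\epsilon^{-1/\sigma}$. The rate balances a learning cost $D\sqrt T$ against an approximation cost $\epsilon T$.

## 5 Learning from purchased products

This section proves the first upper bound in (1), and then shows that the better of the two bounds has the optimal exponent. The proofs are in Appendix B.

### 5.1 Estimating revenue differences

The key fact is that the closer two assortments are, the fewer test assortments are needed to compare them. One collection of tests serves all pairs at a given distance.

**Proposition 2.** *Let $\mathcal N\subset\mathcal S$ be finite and $0<\epsilon\le\delta\le1$. There are $S^1,\dots,S^m\in\mathcal S$, with $1\le m\le C(\delta/\epsilon)^{1/\sigma}$, that have the following property. For all $S,S'\in\mathcal N$ with $\|S-S'\|_*\le\delta$, there are measurable functions $f_1,\dots,f_m$ of the customer's choice such that $\sum_i\|f_i\|_\infty^2\le C\log^8(2/\epsilon)$ and*
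$$\sup_{v\in\mathcal V}\Big|r(S,v)-r(S',v)-\sum_{i=1}^m\mathbb E f_i(X^{S^i,v})\Big|\le\epsilon.$$

At scale $\delta$ there are about $(\delta/\epsilon)^{1/\sigma}$ tests, and the logarithm of the number of comparisons is about $\delta^{-1/\sigma}$. The product is $\epsilon^{-1/\sigma}$ at every scale. The corresponding product in Section 4 was $\epsilon^{-2/\sigma}$.

### 5.2 A policy for incomplete information

Let $\Lambda\ge1$ be an integer and $\epsilon:=2^{-\Lambda}$. Take nested $2^{-\ell}$-nets $\mathcal N_0\subseteq\dots\subseteq\mathcal N_\Lambda$, where $\mathcal N_0$ consists of the empty assortment. Form a tree whose nodes at level $\ell$ are the elements of $\mathcal N_\ell$, with copies at different levels regarded as different nodes. The parent $a^-$ of a node $a$ at level $\ell\ge1$ is a nearest element of $\mathcal N_{\ell-1}$. Each node at a level less than $\Lambda$ has its own copy as a child.

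For each $\ell\ge1$, apply Proposition 2 to $\mathcal N_\ell$ with $\delta=2^{1-\ell}$. This gives tests $S^{\ell,1},\dots,S^{\ell,m_\ell}$ and, for each node $a$ at level $\ell$, functions $f_{a,i}$ for the pair $(a,a^-)$. They satisfy
$$m_\ell\le\bar m_\ell:=C2^{(\Lambda-\ell)/\sigma},\qquad\sum_i\|f_{a,i}\|_\infty^2\le F^2:=C\Lambda^8,$$
where we take $F\ge1$.

---

**Chained Exponential Weights CEW($\Lambda$)**

**1. Initialization.** Build the tree. Put $B_\ell:=\Lambda^2\bar m_\ell F^2/\epsilon$ and $\eta_\ell:=\epsilon/B_\ell$.

**2. Assortment selection.** In period $t$, each node $a$ at level $\ell-1$ gives its children $b$ the probabilities $p_t(b\mid a)\propto\exp(\eta_\ell\sum_{t'<t}g_{t'}(b))$.

- With probability $1-\epsilon$, walk from the root to a leaf using these probabilities, and offer the leaf.
- Otherwise, draw $\ell$ uniformly from $\{1,\dots,\Lambda\}$, draw $i$ uniformly from $\{1,\dots,m_\ell\}$, and offer $S^{\ell,i}$.

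**3. Update.** If test $(\ell,i)$ was drawn, put $y_t(a):=\Lambda m_\ell f_{a,i}(X_t)/\epsilon$ for all $a$ at level $\ell$. In all other cases put $y_t(a):=0$. Starting at the leaves, compute
$$g_t(a):=y_t(a)+\bar g_t(a),\qquad\bar g_t(a):=\sum_{b:\,b^-=a}p_t(b\mid a)\,g_t(b).$$
Repeat steps 2 and 3 until period $T$.

---

### 5.3 Regret upper bound

**Theorem 2.** *Let $T\ge2$, and let $\pi$ be* CEW($\Lambda$) *with $\Lambda=\lceil\frac\sigma{3\sigma+1}\log_2T\rceil$. Then*
$$\Delta_\pi(T)\le C\,T^{(2\sigma+1)/(3\sigma+1)}\log^{11}T.$$

The tests do not depend on the data, so they can also be run as a stand-alone experiment.

**Theorem 3.** *For each $n$ there are $n$ assortments in $\mathcal S$, fixed in advance, and an estimator $\hat R$ based on one choice from each, such that for every mixing distribution $G$,*
$$\mathbb E\sup_{S\in\mathcal S}|\hat R(S)-R_G(S)|\le C\,n^{-\sigma/(2\sigma+1)}.$$

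### 5.4 Regret lower bound

If $w\equiv0$, or if $w$ is constant and $c=1$, an optimal assortment is known in advance. We call all other pairs $(w,c)$ *nontrivial*.

**Theorem 4.** *Let $(w,c)$ be nontrivial and $\|w\|_\beta<\infty$. There are $L_0,T_0,\underline C>0$ such that, for all $L\ge L_0$, all $T\ge T_0$ and all policies $\pi$,*
$$\sup_G\Delta_\pi(T,G)\ge\underline C\,T^\gamma(\log T)^{-1/4}.$$
*The logarithmic factor can be omitted if $\beta>d$ or if $w$ is constant. For constant $w$, mixtures of two preference functions that are bounded below by $1/2$ suffice.*

Since $\sigma<s$ is arbitrary, Theorems 1, 2 and 4 give our main result.

**Corollary 1.** *Under the assumptions of Theorem 4, with $L\ge L_0$, both $\inf_\pi\Delta_\pi(T)$ and $\inf_\pi\sup_G\Delta_\pi(T,G)$ equal $T^{\gamma+o(1)}$.*

For nonconstant $w$, the instances consist of many small cells of mid-priced products. Each cell attracts either customers who would otherwise spend little, or customers who would otherwise spend a lot. The seller should offer only cells of the first kind, but near-optimal assortments produce almost the same sales in both kinds. She can tell them apart by withdrawing expensive products, or by detecting a cell's tiny effect on aggregate sales. These two options correspond to the two terms in (1).

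**Remark 1.** Peeters et al. (2021) also assume a fixed positive lower bound on $v$. The proofs of their upper bounds do not use it, so the comparison in Section 1.2 isolates the effect of heterogeneity. Our upper bounds hold with or without that assumption. Our instances for nonconstant $w$ use preference functions that vanish on part of the product space.

## 6 Discussion

Smoothness across products is enough to learn continuous assortments at a polynomial rate, whatever the differences between logit customers, and (1) is the optimal exponent.

Several questions remain. Our results are statistical: the policies maintain weights on nets whose size is exponential in a power of $T$, and the test assortments may have many connected components. We do not know which rates are attainable in polynomial time, or with a bounded number of components. We also do not know whether Theorem 4 holds for strictly increasing $w$ when preferences are bounded away from zero. Finally, the $T^{o(1)}$ factor is undetermined.

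## Appendix A: Proofs for Section 4

We use two standard facts. First, there are orthogonal projections $P_0,P_1,\dots$ on $L_2([0,1]^d)$ with increasing ranges such that
$$\operatorname{rank}P_j\le2^j,\qquad\sup_{v\in\mathcal V}\|v-P_jv\|_2\le C2^{-js}. \tag{3}$$
Indeed, project onto the piecewise polynomials of degree $\lceil\beta\rceil-1$ on the finest dyadic grid for which this space has dimension at most $2^j$, and apply Taylor's theorem. Take $P_j=0$ if there is no such grid. In particular, $\mathcal V$ is relatively compact in $L_2$.

Second, suppose that $p_t(a)\propto\exp(\eta\sum_{t'<t}g_{t'}(a))$ on a set of $n$ elements and that $\eta|g_t|\le1$. Then for every element $a$,
$$\sum_t\Big(g_t(a)-\sum_bp_t(b)g_t(b)\Big)\le\frac{\log n}\eta+\eta\sum_t\sum_bp_t(b)g_t(b)^2. \tag{4}$$
This follows by telescoping the logarithm of the total weight and using $e^x\le1+x+x^2$ for $|x|\le1$.

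We write $\mathbb E_t$ for expectation given the history before period $t$.

### A.1. Proofs for Section 4.1

**Proof of Lemma 1.** Choose $j$ with $2^j\le C\epsilon^{-1/s}$ for which the error in (3) is at most $\epsilon/2$. For $u=S-S'$ we have $\|u\|_2\le1$, so
$$\|u\|_*\le\|(P_ju,P_j(wu))\|_2+\epsilon/2.$$
The points $(P_jS,P_j(wS))$, $S\in\mathcal N$, are thus $\epsilon/2$-separated in a Euclidean ball of radius $\sqrt2$ and dimension at most $2^{j+1}$. Comparing volumes gives $\log|\mathcal N|\le C\epsilon^{-1/s}\log(2/\epsilon)\le C\epsilon^{-1/\sigma}$. □

**Proof of Proposition 1.**

▷ *Step 1: two measures of size.* For a bounded function $k$ on $\mathcal Z\times\mathcal V$, let $\operatorname{rk}k$ be the dimension of the span of the functions $k(z,\cdot)$. Let $\Gamma(k)$ be the infimum of $\sup_z\|\phi(z)\|\sup_v\|\theta(v)\|$ over Hilbert space factorizations $k=\langle\phi,\theta\rangle$. We need three properties.

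- Both $\operatorname{rk}$ and $\Gamma$ are submultiplicative under pointwise products, by taking tensor products.
- Any factorization can be reduced to dimension $\operatorname{rk}k$ without increasing norms. Project the $\phi(z)$ onto the closed span of the $\theta(v)$, and then the $\theta(v)$ onto the span of the new $\phi(z)$.
- $\sup|k|\le\Gamma(k)\le\operatorname{rk}k\cdot\sup|k|$. For the second inequality, expand $k(z,\cdot)$ in an Auerbach basis of the span, equipped with the supremum norm. Basis functions and coordinate functionals then have norm one.

▷ *Step 2: an expansion.* Fix $\kappa\in(2^\sigma,2^s)$. We claim that $k\in\{q,r\}$ is a countable sum $\sum_\iota k_\iota$, whose terms carry grades $|\iota|\ge0$, such that
$$\sum_\iota\kappa^{|\iota|}\,\Gamma(k_\iota)\le C,\qquad\sum_\iota\kappa^{-|\iota|/\sigma}\operatorname{rk}k_\iota\le C. \tag{5}$$
Put $\vartheta:=(L+\frac12)/(L+1)$ and choose $\zeta>0$ with $\kappa^\zeta\vartheta<1$. For an integer $J$ define
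$$b_0:=\frac{L-\langle P_Jv,z\rangle}{1+L},\qquad b_j:=-\frac{\langle(P_j-P_{j-1})v,z\rangle}{1+L}\quad(j>J).$$
By (3), $\operatorname{rk}b_j\le2^j$ and $\Gamma(b_j)\le C2^{-js}$ for $j>J$. Since $0\le\langle v,z\rangle\le L$, we can fix $J$ so large that $|b_0|\le\vartheta$ and
$$\delta_1:=\sum_{j>J}\kappa^j\Gamma(b_j)<1-\kappa^\zeta\vartheta,\qquad\delta_2:=\sum_{j>J}\kappa^{-j/\sigma}2^j<1.$$
For fixed $z$, the function $b_0^n$ is a polynomial of degree at most $n$ in the coordinates of $P_Jv$. Hence
$$\operatorname{rk}b_0^n\le(n+1)^{2^J},\qquad\Gamma(b_0^n)\le(n+1)^{2^J}\vartheta^n.$$

Now $1+\langle v,z\rangle=(1+L)(1-b_0-\sum_{j>J}b_j)$, and $|b_0|+\sum_{j>J}|b_j|\le\vartheta+\delta_1<1$. The geometric series therefore gives the absolutely convergent expansion
$$q=\frac1{1+L}\sum_{n,p\ge0}\ \sum_{j_1,\dots,j_p>J}\binom{n+p}p\,b_0^n\,b_{j_1}\cdots b_{j_p}.$$
Give the displayed term the grade $\zeta n+j_1+\dots+j_p$. As $\sum_p\binom{n+p}p\delta_1^p=(1-\delta_1)^{-n-1}$, the two sums in (5) are at most
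$$\sum_n(n+1)^{2^J}\frac{(\kappa^\zeta\vartheta)^n}{(1-\delta_1)^{n+1}}\qquad\text{and}\qquad\frac1{1-\delta_2}\sum_n(n+1)^{2^J}\kappa^{-\zeta n/\sigma}.$$
Both are finite, which proves (5) for $q$.

For $r$, multiply this expansion by $\langle v,wz\rangle=\sum_{j\ge0}\langle(P_j-P_{j-1})v,wz\rangle$, where $P_{-1}=0$. The $j$-th term has rank at most $2^j$ and $\Gamma\le C2^{-js}$. Give it grade $j$ and add grades in products. Both sums in (5) are then multiplied by at most a convergent geometric series.

▷ *Step 3: the factorization.* Factor each nonzero $k_\iota$ in dimension $\operatorname{rk}k_\iota$, scaled so that
$$\|\theta_\iota\|^2\le2\kappa^{|\iota|}\Gamma(k_\iota),\qquad\|\phi_\iota\|^2\le2\kappa^{-|\iota|}\Gamma(k_\iota).$$
Let $\theta$ and $\phi$ be the direct sums. By (5) they are bounded, and for every $x\ge0$,
$$\sum_{|\iota|>x}\|\phi_\iota\|^2\le C\kappa^{-2x},\qquad\sum_{|\iota|\le x}\operatorname{rk}k_\iota\le C\kappa^{x/\sigma}.$$
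Move a constant factor from $\theta$ to $\phi$ so that $\|\theta\|\le1$. Let $\Pi_\epsilon$ project onto the summands with $|\iota|\le x$, where $\kappa^{-x}$ is a sufficiently small constant times $\epsilon$. □

**Proof of Lemma 2.** Start with an empty list. While some $z\in\mathcal A$ violates (i), append it. By the matrix determinant lemma, each step more than doubles $\det(I+\epsilon^{-2}K)$, where $K$ is the Gram matrix of the selected features.

After $m$ steps, split $K=K'+K''$ according to $\Pi_{\epsilon/2}$ and its complement. With $D:=\max\{1,\operatorname{rank}\Pi_{\epsilon/2}\}$, we have $\operatorname{rank}K'\le D$, $\operatorname{tr}K'\le Cm$ and $\operatorname{tr}K''\le m\epsilon^2/4$. Concavity of $\log\det$ gives
$$m\log2\le\log\det(I+\epsilon^{-2}K')+\epsilon^{-2}\operatorname{tr}K''\le D\log\Big(1+\frac{Cm}{D\epsilon^2}\Big)+\frac m4.$$
So the procedure stops with $m\le CD\log(2/\epsilon)$. Throughout the paper we take the factorization that Proposition 1 provides for an exponent in $(\sigma,s)$. It is also valid for $\sigma$, and it absorbs the logarithm. If the list is empty, append any element of $\mathcal A$. This proves (i).

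For (ii), let $u:=M^{-1}\phi(z)$ and $\alpha_i:=\langle\phi(z_i),u\rangle$. Then $\phi(z)=\sum_i\alpha_i\phi(z_i)+\epsilon^2u$, and $\|\alpha\|_2^2+\epsilon^2\|u\|^2=\langle u,Mu\rangle\le1$. Taking inner products with $\theta(v)$ completes the proof. □

### A.2. Proof of Theorem 1

Fix $v_1,\dots,v_T$ and write $\|u\|_t^2:=\langle u,M_t^{-1}u\rangle$. With $M$ as in Lemma 2, we have $M_t\succeq(\epsilon/D)M$. So $\|\phi(S)\|_t^2\le D/\epsilon$ on $\mathcal N$, and $|g_t|\le D/\epsilon+1\le1/\eta$.

By Proposition 1, the eigenvalues of $\Sigma_t$ beyond the $D$ largest sum to at most $\epsilon^2$. Since $p_t\le2\tilde p_t$,
$$\sum_Sp_t(S)\|\phi(S)\|_t^2\le2\operatorname{tr}(\Sigma_tM_t^{-1})\le2(D+\epsilon^2/\lambda)=4D. \tag{6}$$

The first term of $g_t(S)$ has conditional mean
$$\langle\phi(S),M_t^{-1}\Sigma_t\theta(v_t)\rangle=r(S,v_t)-\lambda\langle\phi(S),M_t^{-1}\theta(v_t)\rangle,$$
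and conditional second moment at most $\|\phi(S)\|_t^2$. As $\|\theta(v_t)\|_t\le\lambda^{-1/2}$ and $\lambda\le1$, it follows that
$$0\le\mathbb E_tg_t(S)-r(S,v_t)\le2\sqrt\lambda\,\|\phi(S)\|_t,\qquad\mathbb E_tg_t(S)^2\le4\|\phi(S)\|_t^2.$$
By (6), the $p_t$-averages of the two upper bounds are at most $4\epsilon$ and $16D$. Taking expectations in (4) gives, for $S\in\mathcal N$,
$$\sum_t\mathbb E\Big[r(S,v_t)-\sum_{S'}p_t(S')r(S',v_t)\Big]\le\frac D\eta+16\eta DT+4\epsilon T=\frac{2D^2}\epsilon+12\epsilon T.$$
Drawing from $\tilde p_t$ costs at most $\epsilon T$ more, and restricting the benchmark to $\mathcal N$ costs at most $2L\epsilon T$. Thus $\Delta_\pi(T)\le C(\epsilon^{-1-2/\sigma}+\epsilon T)$, and the choice of $\epsilon$ gives the result. □

## Appendix B: Proofs for Section 5

### B.1. Proof of Proposition 2

Put $\epsilon':=\epsilon/(4L\delta)$ and $K:=\lceil C_0\log(2/\epsilon')\rceil$, where $C_0$ is a large constant. Let $t_0:=1/(4K^2)$ and $\mathcal A:=\{z\in\mathcal Z:z\ge ct_0\}$.

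▷ *Step 1: reduction to assortments with full support.* We claim that, for every $z\in\mathcal Z$, each of $q(z,\cdot)$ and $(qr)(z,\cdot)$ is uniformly within $\epsilon'/2$ of a finite linear combination of functions $q(z',\cdot)$ with $z'\in\mathcal A$, whose coefficients have absolute sum at most $4K^2$.

Let $p$ be a polynomial of degree at most $K$. Markov's polynomial inequality states that $\max_{[0,1]}|p'|\le2K^2\max_{[0,1]}|p|$. It implies $\max_{[0,1]}|p|\le2\max_{[t_0,1]}|p|$. By finite-dimensional duality, there are finitely supported signed measures $\nu_0$ on $[t_0,1]$ and $\nu_1$ on $[0,1]$, of total variation at most $2$ and $2K^2$ respectively, such that
$$p(0)=\int p\,\mathrm d\nu_0,\qquad p'(0)=\int p\,\mathrm d\nu_1$$
for all such $p$.

Define
$$Q(a):=\frac1{1+L}\sum_{n=0}^K\Big(\frac{L-a}{1+L}\Big)^n,\qquad z_{t,y}:=(1-t)(1-yw)z+tc\quad(t,y\in[0,1]).$$
On $[0,L]$, the function $Q(a)-1/(1+a)$ and its derivative are bounded in absolute value by $(K+2)(L/(1+L))^K$. Also $z_{t,y}\in\mathcal Z$, and $z_{t,y}\in\mathcal A$ if $t\ge t_0$.

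The function $Q(\langle v,z_{t,y}\rangle)$ is a polynomial of degree at most $K$ in each of $t$ and $y$. Therefore
$$Q(\langle v,z\rangle)=\int Q(\langle v,z_{t,0}\rangle)\,\nu_0(\mathrm dt),$$
$$-\langle v,wz\rangle\,Q'(\langle v,z\rangle)=\iint Q(\langle v,z_{t,y}\rangle)\,\nu_0(\mathrm dt)\,\nu_1(\mathrm dy).$$
Replace $Q(a)$ by $1/(1+a)$ on both sides. The left sides become $q(z,v)$ and $(qr)(z,v)$. The error is at most $CK^2(L/(1+L))^K$, which is at most $\epsilon'/2$ for large $C_0$. This proves the claim.

▷ *Step 2: a common design.* Apply Lemma 2 to $q$ and $\mathcal A$, with accuracy $\epsilon'/(8K^2)$ and an exponent $\sigma'\in(\sigma,s)$. It yields $z_1,\dots,z_m\in\mathcal A$ with
$$m\le C(K^2/\epsilon')^{1/\sigma'}\le C(\delta/\epsilon)^{1/\sigma}.$$
Let $\mathcal C$ be the set of functions on $\mathcal V$ that are uniformly within $\epsilon'$ of $\sum_i\alpha_iq(z_i,\cdot)$ for some $\alpha$ with $\|\alpha\|_2\le4K^2$. By Step 1 and Lemma 2(ii), $\mathcal C$ contains $q(z,\cdot)$ and $(qr)(z,\cdot)$ for every $z\in\mathcal Z$. It is convex. It is also closed under pointwise limits, because $\alpha$ ranges over a compact set.

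▷ *Step 3: the difference.* Let $u:=S-S'$ and $z^t:=S'+tu\in\mathcal Z$. Differentiating along this segment gives
$$r(S,v)-r(S',v)=\langle v,wu\rangle\int_0^1q(z^t,v)\,\mathrm dt-\langle v,u\rangle\int_0^1(qr)(z^t,v)\,\mathrm dt.$$
Both integrals belong to $\mathcal C$, as limits of Riemann sums. Let $\alpha$ and $\alpha'$ be their coefficient vectors, and define
$$f_i:=\frac{(\alpha_iw-\alpha_i')\,u}{z_i},\qquad f_i(\emptyset):=0.$$
Then $\sum_i\|f_i\|_\infty^2\le(8K^2)^2/(ct_0)^2\le C\log^8(2/\epsilon)$. Since $|\langle v,wu\rangle|$ and $|\langle v,u\rangle|$ are at most $L\delta$,
$$\Big|r(S,v)-r(S',v)-\sum_i\langle vf_i,z_i\rangle\,q(z_i,v)\Big|\le2L\delta\epsilon'=\frac\epsilon2. \tag{7}$$

▷ *Step 4: from fractional assortments to sets.* Take a dyadic grid. Let $S^i$ intersect each grid cube $B$ in a box of volume $\int_Bz_i$, so that $S^i\in\mathcal S$. If $E$ denotes averaging over grid cubes, then for every $g\in L_2$,
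$$|\langle g,S^i-z_i\rangle|=|\langle g-Eg,S^i-z_i\rangle|\le\|g-Eg\|_2.$$
As the grid is refined, this tends to zero uniformly on relatively compact subsets of $L_2$. These include $\mathcal V$ and the finitely many sets $\{vf_i:v\in\mathcal V\}$ that arise from pairs in $\mathcal N$. Thus
$$\mathbb Ef_i(X^{S^i,v})=\langle vf_i,S^i\rangle\,q(S^i,v)\longrightarrow\langle vf_i,z_i\rangle\,q(z_i,v),$$
uniformly in $v$ and in the pair. A sufficiently fine grid adds at most $\epsilon/2$ to (7). □

### B.2. Proofs for Section 5.3

**Proof of Theorem 2.** Fix $v_1,\dots,v_T$. By Proposition 2, every node $a$ at level $\ell\ge1$ satisfies
$$\big|\mathbb E_ty_t(a)-r(a,v_t)+r(a^-,v_t)\big|\le\epsilon, \tag{8}$$
as well as $|y_t(a)|\le\Lambda\bar m_\ell F/\epsilon$ and $\mathbb E_ty_t(a)^2\le\Lambda\bar m_\ell F^2/\epsilon$.

Unrolling the recursion shows that $g_t(a)$ is a sum over levels $\ell'\ge\ell$ of weighted averages of $y_t$ over the descendants of $a$ at level $\ell'$. The weights are determined by the past, and at most one level contributes in any period. Since $\bar m_\ell$ decreases in $\ell$, Jensen's inequality gives $\mathbb E_tg_t(a)^2\le B_\ell$. Also $|g_t(a)|\le B_\ell\le1/\eta_\ell$.

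Let $a_0,\dots,a_\Lambda$ be any path from the root to a leaf. Apply (4) at the node $a_{\ell-1}$, and use $\log|\mathcal N_\ell|\le C2^{\ell/\sigma}$ from Lemma 1:
$$\sum_t\mathbb E\big[g_t(a_\ell)-\bar g_t(a_{\ell-1})\big]\le\frac{B_\ell\log|\mathcal N_\ell|}\epsilon+\epsilon T\le C\Lambda^{10}\epsilon^{-2-1/\sigma}+\epsilon T. \tag{9}$$
The terms on the left telescope over $\ell$:
$$\sum_{\ell=1}^\Lambda\big[g_t(a_\ell)-\bar g_t(a_{\ell-1})\big]=\sum_{\ell=1}^\Lambda y_t(a_\ell)-\bar g_t(a_0).$$
Here $\bar g_t(a_0)$ is the average of the path sums of $y_t$ under the distribution $p_t$ of the leaf reached by the walk. By (8), the conditional mean of the right side is within $2\Lambda\epsilon$ of $r(a_\Lambda,v_t)-\sum_bp_t(b)r(b,v_t)$.

Testing costs at most $\epsilon T$, and restricting the benchmark to leaves costs at most $2L\epsilon T$. Summing (9) over $\ell$ gives
$$\Delta_\pi(T)\le C\big(\Lambda^{11}\epsilon^{-2-1/\sigma}+\Lambda\epsilon T\big).$$
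The result follows because $\epsilon$ is within a factor two of $T^{-\sigma/(3\sigma+1)}$. □

**Proof of Theorem 3.** Use the same tree, and offer each $S^{\ell,i}$ to $n_\ell:=\lceil\epsilon^{-2}\log(2|\mathcal N_\ell|)\rceil$ customers. This takes at most $C\Lambda\epsilon^{-2-1/\sigma}$ customers in total.

For $a$ at level $\ell$, let $\hat y(a)$ be the sum over $i$ of the sample means of $f_{a,i}$ under $S^{\ell,i}$. Its mean is within $\epsilon$ of $R_G(a)-R_G(a^-)$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $F^2/n_\ell$. The expected largest deviation from the mean at level $\ell$ is therefore at most $\sqrt2F\epsilon$.

Let $\hat R(S)$ be the sum of $\hat y$ along the path to a leaf nearest to $S$. The root has revenue zero, so
$$\mathbb E\sup_S|\hat R(S)-R_G(S)|\le2L\epsilon+\Lambda(1+\sqrt2F)\epsilon\le C\Lambda^5\epsilon.$$
Choose the largest $\Lambda$ that $n$ customers allow; bounded $n$ is covered by enlarging $C$. Carrying out the construction with an exponent in $(\sigma,s)$ absorbs the logarithmic factors. □

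### B.3. Proof of Theorem 4

Constants in this proof depend only on $d,\beta,w,c$.

Let $A_0$ be a cube, specified below. For a large $d$-th power $N$, divide $A_0$ into congruent cubes $A_1,\dots,A_N$, and put $h:=N^{-s}$. Fix a nonzero smooth bump with values in $[0,1]$, and let $\varphi_j$ be $h$ times a rescaled copy of it, supported in the interior of $A_j$. Then $\mu:=\int\varphi_j=c_1h/N$ for a constant $c_1\in(0,1]$. All combinations of the $\varphi_j$ with coefficients in $\{-1,0,1\}$ have Hölder norm bounded independently of $N$. For $\omega\in\{-1,1\}^N$ let
$$\operatorname{err}_\omega(S):=\sum_{j:\,\omega_j=1}\int_{S^c}\varphi_j+\sum_{j:\,\omega_j=-1}\int_S\varphi_j.$$

Put $\tau:=\log T$ if $w$ is nonconstant, and $\tau:=1$ otherwise. We construct mixtures $G_\omega$, assortments $S_\omega\in\mathcal S$ and a function $e:\mathcal S\to[0,1]$ with two properties. Write $R_\omega$ for the revenue under $G_\omega$, and $P_\omega^S$ for the law of a choice from $S$. For all $S\in\mathcal S$ and all $\omega,\omega'$ that differ in one coordinate,
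$$R_\omega(S_\omega)-R_\omega(S)\ge c_2\big(e(S)+\operatorname{err}_\omega(S)\big)-\frac1T, \tag{10}$$
$$\operatorname{KL}(P_\omega^S\,\|\,P_{\omega'}^S)\le C\Big(\frac{h^2}{N^2}+\tau\frac{h^2}N\big(e(S)+h\big)\Big). \tag{11}$$
Steps 1 to 3 treat nonconstant $w$, Step 4 treats constant $w$, and Step 5 deduces the theorem.

▷ *Step 1: the customers.* A continuous nonconstant $w$ takes two distinct positive values at interior points. Hence there are disjoint cubes $A$ and $H$ of total volume at most $c$, and constants $0<\varrho_1<\varrho_2$ and $\delta\in(0,\frac12)$, such that
$$\varrho_1+\delta\le w\le\varrho_2-\delta\ \text{ on }A,\qquad w\ge\varrho_2+\delta\ \text{ on }H.$$
Let $\psi\ge0$ be smooth and supported in $H$, with $\int\psi=1$. Put $e(S):=\int_{H\setminus S}\psi$ and $p_k:=\varrho_k/\int\psi w\in(0,1)$ for $k=1,2$. For $\xi$ supported in $A$ with values in $[0,1]$, define
$$v_{k,\xi}:=\frac{p_k\psi+\xi}{1-p_k}.$$
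When offered $S$, this customer has purchase density $(p_k\psi+\xi)/Z$ on $S$ and no-purchase probability $(1-p_k)/Z$, where
$$Z=1-p_ke(S)+\int_S\xi\in[1-p_2,2].$$
Whether or not $S\cup H$ is feasible, we have
$$r(S\cup H,v_{k,\xi})=\varrho_k+\frac{\int_S\xi\,(w-\varrho_k)}{1+\int_S\xi}\le\varrho_2. \tag{12}$$
Together with (2), this gives
$$r(S\cup H,v_{k,\xi})-r(S,v_{k,\xi})\ge\tfrac12p_1\delta\,e(S). \tag{13}$$

Let $\chi$ be smooth, with values in $[0,1]$, supported in the interior of $A$, and equal to one on a cube $A_0$. The mixture $G_\omega$ has two parts.

- *Background customers* have total probability $\frac12$. Draw $k$ uniformly from $\{1,2\}$ and $u$ uniformly from $[0,U]$, where $U:=\delta^{-1}\log T\ge1$. Use $v_{k,\xi}$ with $\xi=\chi\exp(-u|w-\varrho_k|)$.
- *Signal customers* are $v_{1,\xi_1}$ and $v_{2,\xi_2}$, each with probability $\frac14$. Here $\xi_1:=\sum_{\omega_j=1}\varphi_j$ and $\xi_2:=\sum_{\omega_j=-1}\varphi_j$.

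On $A$, the function $w-\varrho_k$ has constant sign and absolute value in $[\delta,1]$. Each derivative of $y\mapsto\exp(-uy)$ is bounded on $[\delta,1]$ uniformly in $u\ge0$. So all these preference functions have Hölder norm at most a constant $L_0$. Finally, put $S_\omega:=H\cup\bigcup_{\omega_j=1}A_j\in\mathcal S$.

▷ *Step 2: proof of (10).* By (13), it remains to compare $S_\omega$ with $S\cup H$.

For the background customers, let
$$F_k(u):=\log\Big(1+\int_S\chi\exp(-u|w-\varrho_k|)\Big).$$
The revenue in (12) equals $\varrho_k+(-1)^kF_k'(u)$. Since $F_1(0)=F_2(0)$, their average revenue from $S\cup H$ is
$$\frac{\varrho_1+\varrho_2}2+\frac{F_2(U)-F_1(U)}{2U}.$$
As $0\le F_k(U)\le1/T$, this varies by at most $1/T$ over all $S$. The background customers thus generate sales in $A$ while being almost revenue-neutral.

For the second signal customer, (12) gives
$$r(S_\omega,v_{2,\xi_2})-r(S\cup H,v_{2,\xi_2})\ge\frac\delta2\int_S\xi_2.$$
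For the first, (12) gives $r(S_\omega,v_{1,\xi_1})\le\varrho_1+h\le\varrho_1+\delta/2$ when $N$ is large. Her preference function is supported in $S_\omega$, so (2) gives
$$r(S_\omega,v_{1,\xi_1})-r(S\cup H,v_{1,\xi_1})\ge\frac\delta4\int_{S^c}\xi_1.$$
Averaging these bounds and adding (13) proves (10).

▷ *Step 3: proof of (11).* Let $\omega$ and $\omega'$ differ in coordinate $j$. Denote the normalizers of the signal customers by $Z_k$ under $\omega$ and by $Z_k'$ under $\omega'$. Then
$$|Z_k-Z_k'|\le\mu,\qquad|Z_1'-Z_2'|\le e(S)+h.$$
We bound KL by the $\chi^2$-divergence, using densities with respect to Lebesgue measure plus a unit mass at $\emptyset$.

On $H$ and at $\emptyset$, the two densities differ by a factor $1+O(\mu)$. This contributes $O(\mu^2)$. Elsewhere they differ only on $S\cap A_0$, where their difference is
$$\frac14\sum_{k=1}^2\xi_k\Big(\frac1{Z_k}-\frac1{Z_k'}\Big)\pm\frac{\varphi_j}4\Big(\frac1{Z_1'}-\frac1{Z_2'}\Big)=O\big(h\mu+(e(S)+h)\varphi_j\big).$$
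On that set the background customers make both densities at least $\frac1{4U}\int_0^1\exp(-u)\,\mathrm du\ge\frac1{8U}$. Since $\int\varphi_j^2\le h^2/N$, the divergence is at most
$$C\Big(\mu^2+Uh^2\mu^2+U\frac{h^2}N(e(S)+h)^2\Big).$$
This implies (11).

▷ *Step 4: constant $w$.* Suppose that $w\equiv w_0>0$ and $c<1$. Take $A_0$ of volume at most $\min\{c,1-c\}$. Then there is a set $S_\omega$ of volume $c$ that contains the cubes with $\omega_j=1$ and avoids the interiors of the others.

Put $\xi:=\sum_j\omega_j\varphi_j$ and $a_k:=1/(1+kc)$. Let $G_\omega$ give equal probability to $1+\xi/a_1$ and $2-\xi/a_2$. Both functions have bounded Hölder norm, and both are at least $\frac12$ for large $N$. Define
$$e=e(S):=c-\operatorname{vol}(S),\quad W:=\int_S\xi,\quad Z_1:=1-a_1e+W,\quad Z_2:=1-2a_2e-W.$$
The no-purchase probability, and the purchase density on $S$, are
$$f(e,W):=\frac12\Big(\frac{a_1}{Z_1}+\frac{a_2}{Z_2}\Big)\qquad\text{and}\qquad\frac12\Big(\frac{a_1+\xi}{Z_1}+\frac{2a_2-\xi}{Z_2}\Big).$$
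These quantities and the $Z_k$ are bounded above and away from zero. The revenue is $w_0(1-f)$.

The set $S_\omega$ corresponds to a point $(0,W_\omega)$ with $0\le W_\omega\le h$, and $W_\omega-W=\operatorname{err}_\omega(S)$. Because $a_1>a_2$, both $\partial_ef$ and $-\partial_Wf$ exceed a positive constant at this point when $N$ is large. Convexity of $f$ on $\{Z_1,Z_2>0\}$ gives (10).

Flipping $\omega_j$ changes each $Z_k$ by at most $2\mu$, and $|Z_1-Z_2|\le C(e+h)$. So it changes the no-purchase probability by $O(\mu)$ and the density by $O(\mu+(e+h)\varphi_j)$. The $\chi^2$ bound gives (11) with $\tau=1$.

▷ *Step 5: conclusion.* Let $N$ be the smallest $d$-th power that exceeds
$$C_1\max\big\{T^{1/(2s+2)},\ (\tau T)^{1/(3s+1)}\big\},$$
where $C_1$ is a large constant. Then $Th$ is of the order of
$$\min\big\{T^{(s+2)/(2s+2)},\ T^{(2s+1)/(3s+1)}\tau^{-s/(3s+1)}\big\}. \tag{14}$$
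We show that some $G_\omega$ forces regret of at least a constant times $Th$.

We may assume that $\Delta_\pi(T,G_\omega)\le Th$ for all $\omega$, since otherwise we are done. Then (10) gives $\mathbb E_\omega\sum_te(S_t)\le CTh$ for large $T$. Let $\mathbb P_\omega$ be the law of the whole history. By the chain rule and (11), neighboring $\omega,\omega'$ satisfy
$$\operatorname{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le C\big(TN^{-2s-2}+\tau TN^{-3s-1}\big)\le\tfrac12,$$
provided $C_1$ is large enough. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The statistic $Y_j:=(T\mu)^{-1}\sum_t\int_{S_t}\varphi_j$ takes values in $[0,1]$. If $\omega$ and $\omega'$ differ only in coordinate $j$, with $\omega_j=1$, then $\mathbb E_\omega[1-Y_j]+\mathbb E_{\omega'}[Y_j]\ge\frac12$. Summing over $j$ and averaging over $\omega$ gives
$$2^{-N}\sum_\omega\mathbb E_\omega\sum_t\operatorname{err}_\omega(S_t)\ge\frac{T\mu N}4=\frac{c_1Th}4.$$
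By (10), some $\omega$ has $\Delta_\pi(T,G_\omega)\ge c_1c_2Th/4-1$.

If $s>1$ or $\tau=1$, then (14) equals $T^\gamma$ for large $T$. Otherwise $s/(3s+1)\le\frac14$, and (14) is at least $T^\gamma(\log T)^{-1/4}$. □
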